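# Prediction in functional regression with strongly dependent measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hörmann and Jammoul showed that the response in a scalar-on-function regression can be predicted at the rate $T^{-1/2}+p^{-1/2}$ from $T$ curves recorded at $p$ points. They assume a fixed number of factors and Gaussian noise that is stationary along the grid with summable autocovariances. We determine what remains of this result when summability is dropped and only the noise variance is bounded. For fixed continuous eigenfunctions on an equidistant grid, uniformly consistent prediction is possible if and only if the slope is orthogonal to every function in the factor space that has an absolutely convergent Fourier series. For loadings drawn from a stationary Gaussian law with any given spectrum, we find the exact order of the optimal error. For power-law spectra it improves with the roughness of the curves, with transitions at the Hölder exponents $1/4$ and $1/2$. A single predictor attains all upper bounds. The lower bounds are proved for independent Gaussian scores and regression errors.

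## 1 Introduction

Let $X_1,X_2,\ldots$ be a stationary sequence of centred random curves on $[0,1]$, each recorded with error at the points $s_j=j/p$. The data are

$$Z_t=(X_t(s_1),\ldots,X_t(s_p))'+U_t,\qquad Y_t=\int_0^1\beta(s)X_t(s)\,ds+\varepsilon_t .$$

Given $Z_1,\ldots,Z_{T+1}$ and $Y_1,\ldots,Y_T$, we wish to predict $\widetilde Y_{T+1}=Y_{T+1}-\varepsilon_{T+1}$.

Hörmann and Jammoul (2021) treat $Z_t$ as a factor model and regress $Y_t$ on estimated factor scores. For a fixed number of factors, their Theorem 1 bounds the error by $O_P(T^{-1/2}+p^{-1/2})$. The curves need not be smooth, and the noise may be dependent along the grid: it is Gaussian and stationary with $\sum_h|\gamma(h)|\le C_U$. On a dense grid this last condition is restrictive. A sensor drift that persists for a fixed fraction of the day has $C_U$ of order $p$ and is as strong as a factor. We ask how far the condition can be relaxed. The answer depends on how rough the curves are.

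Rates for functional prediction go back to Cai and Hall (2006) and Crambes et al. (2009), and Yan and Yao (2026) give minimax rates for discretely observed curves. For factor regression we refer to Bai and Ng (2006) and Bing et al. (2021). Bing et al. (2025) prove a lower bound containing the squared error $1/p$. Dang et al. (2026) quantify the cost of unknown eigendirections under white noise. As far as we know, these results either take the noise to be white or pay for it through the norm of its covariance matrix. Chen et al. (2022) allow general functional noise, but they rely on serial correlation of the signal and their target is the slope.

Stationary noise can be whitened. Vinogradova et al. (2014) do this under summability, and Tian and Yao (2020) do it for spectral densities with a regularly varying pole at zero. For a *known* signal, the worst stationary noise of given variance is a classical object in robust matched filtering (Zetterberg, 1962; Kassam and Poor, 1985). Its spectrum is proportional to the amplitude spectrum of the signal, so that an $\ell^1$ norm of Fourier coefficients appears. The same duality underlies the atomic norm of Tang et al. (2013). We use this idea in Lemma 6 and Remark 3.

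In this paper both the loadings and the noise are unknown, and the noise spectrum may have any shape. The number of factors is fixed, and the lower bounds concern the Gaussian model of Section 4.1. We obtain the following.

- **Smooth eigenfunctions.** If they are Hölder continuous of order above $1/2$ and the regression is not trivial, the worst-case error is at least of order $\sqrt{C_U/p}$, for $1\le C_U\le p$. Hence $C_U$ must stay bounded if the rate $p^{-1/2}$ is to be kept.
- **Rough eigenfunctions.** Summability can be dropped altogether. We give a necessary and sufficient condition for consistency.
- **Exact rates.** For stationary Gaussian loadings with an arbitrary spectrum we find the optimal order of the error. Besides the $\ell^1$ norm it involves an $\ell^{4/3}$ norm, which is the price of not knowing the loadings.

Section 2 introduces the quantity that governs the rates, and Section 3 describes the predictor. The results are in Section 4, and Section 5 evaluates them for power-law spectra. Section 6 concludes. All proofs are in the Appendix.

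## 2 Measuring the roughness of the loadings

Suppose that $X_t=\sum_{\ell=1}^Lf_{t\ell}g_\ell$, with standardized scores and linearly independent continuous functions $g_\ell$. Put $B=(g_\ell(s_j))_{j,\ell}$ and $b_\ell=\int\beta g_\ell$. Then

$$Z_t=Bf_t+U_t,\qquad Y_t=b'f_t+\varepsilon_t,\qquad \widetilde Y_{T+1}=b'f_{T+1}.\tag{1}$$

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $\ell^q$ norm.

Let $\mathbb K=\{-p+1,\ldots,p\}$, with indices read modulo $2p$. Let $\Phi$ be the $p\times2p$ matrix with columns $e_k=(e^{\mathrm i\pi kj/p})_{j=1}^p$, $k\in\mathbb K$, so that $\Phi\Phi^*=2pI_p$. Operations on sequences are meant coordinatewise. For a nonnegative sequence with $v_k=v_{-k}$, put

$$\mathcal T(v)=\Phi\,\mathrm{diag}(v)\,\Phi^* .$$

This is a real Toeplitz matrix with diagonal $\sum_kv_k$ and norm at most $2p\max_kv_k$. If all $v_k>0$, weighted least squares gives

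$$\varphi'\mathcal T(v)^{-1}\varphi=\min\Big\{\sum_k|c_k|^2/v_k:\ \Phi c=\varphi\Big\},\qquad\varphi\in\mathbb R^p.\tag{2}$$

Our measure of roughness is

$$\Theta(\varphi)=\min\big\{\|c\|_1^2+T\|d\|_{4/3}^4:\ \Phi(c+d)=\varphi\big\},\qquad \Theta(B)=\min_{\|x\|=1}\Theta(Bx).$$

By convexity, the minimizers may be taken Hermitian, that is, $c_{-k}=\bar c_k$ and $d_{-k}=\bar d_k$. For a sequence $a$ we define similarly

$$\Theta^\circ(a)=\min\big\{\|c\|_1^2+T\|d\|_{4/3}^4:\ c+d=a\big\}.$$

An informal calculation explains the exponents. Let a single loading have amplitude $a_k$ at frequency $k$, let the noise have variance $v_k$ there, and put $q_k=a_k^2/v_k$. If the loading is known, a new curve carries information $\sum q_k$ about its score. The minimum of this sum over $\sum v_k\le1$ is $\|a\|_1^2$. If the loading must be learned, a frequency with $q_k<1/T$ contributes only $Tq_k^2$, and the minimum of $T\sum q_k^2$ is $T\|a\|_{4/3}^4$. The noise can use either mechanism at each frequency. A related use of Hölder's inequality gives the $2/3$-norm of Valiant and Valiant (2017) in identity testing.

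## 3 Regressing on weighted factor scores

Fix an integer $\bar L\ge L$. Split the training sample into consecutive blocks $\mathcal I_1,\mathcal I_2,\mathcal I_3$ of length $n=\lfloor T/3\rfloor$. Put $J=\lceil\log_2T\rceil$ and $\vartheta_m=\max(1,2^{-m}T)$.

**Core algorithm.**

1. Compute $\hat v_k=p^{-1}+(2p^2n)^{-1}\sum_{t\in\mathcal I_1}|e_k^*Z_t|^2$ for $k\in\mathbb K$.
2. Set $S_0=I_p$ and $S_m=\mathcal T\big(\hat v+\sqrt{\hat v/(T\vartheta_m)}\big)$ for $1\le m\le J$.
3. Let $Z$ be the $p\times n$ matrix with columns $Z_t$, $t\in\mathcal I_2$. Let $Q_m$ hold $\bar L$ leading orthonormal eigenvectors of $Z'S_m^{-1}Z$, and put $W_m=S_m^{-1}ZQ_m$.
4. Regress $Y_t$ on $W_m'Z_t$ over $t\in\mathcal I_3$. Denote the least squares coefficient by $\hat b_m$ and the residual sum of squares by $\mathrm{RSS}_m$.
5. Let $\hat m$ minimize $\mathrm{RSS}_m+m^2$ over $0\le m\le J$.
6. Set $\widehat Y_{T+1}=\hat b_{\hat m}'W_{\hat m}'Z_{T+1}$.

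**Remark 1.** The candidate $m=0$ is a split-sample version of the predictor of Hörmann and Jammoul. The only input of the algorithm is the bound $\bar L$.

**Remark 2.** Step 1 averages the periodograms of signal and noise together. We never estimate $\mathrm{Var}(U_t)$, because an upper bound for it suffices. The square root in Step 2 damps frequencies at which the loadings are hard to learn. That inverse-variance weights can be suboptimal for principal components was observed, in a different model, by Hong et al. (2023).

## 4 Upper and lower bounds for the prediction error

### 4.1 Assumptions

For $1\le M\le p$, let $\mathcal N_M$ be the set of positive semidefinite Toeplitz matrices $\Sigma=(\gamma(i-j))_{i,j\le p}$ with $\gamma(0)\le1$ and $\|\Sigma\|\le M$. The condition $\gamma(0)\le 1$ only fixes the units. Given this condition, $\sum_h|\gamma(h)|\le M$ implies $\Sigma\in\mathcal N_M$. The class $\mathcal N_p$ contains *every* stationary noise of variance at most one.

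**Assumption 1.** Model (1) holds with $L$ fixed. The sequence $(f_t)$ is stationary and ergodic with $Ef_tf_t'=I_L$. For a constant $C_0$ we have $\|B\|_F^2\le C_0p$ and $\|b\|\le C_0$.

**Assumption 2.** The $U_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\in\mathcal N_M$, and they are independent of $(f_t)$.

**Assumption 3.** The $\varepsilon_t$ are i.i.d. with mean zero and variance $\sigma_\varepsilon^2<\infty$, and they are independent of $(f_t)$ and $(U_t)$.

The quantities $p,M,B,b,\Sigma$ may depend on $T$ in any way, so our upper bounds are uniform in them. The laws of $(f_t)$ and $(\varepsilon_t)$ are fixed. Ergodicity covers the $L^4$-$m$-approximable curves of Hörmann and Jammoul.

In the *Gaussian model* we assume in addition that the $f_t$ are i.i.d. $N(0,I_L)$ and that $\varepsilon_t\sim N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$. Let $b=\theta x$, where $x$ is a suitable unit vector and the unknown $\theta$ has density $2\sin^2(\pi\theta)$ on $[1,2]$. We call $r$ a *lower bound* if every measurable function $\widehat Y$ of the data satisfies

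$$P\big(|\widehat Y-\widetilde Y_{T+1}|\le\eta r\big)\le C\sqrt\eta\qquad\text{for all }0<\eta<1,$$

with $C$ depending only on $\sigma_\varepsilon$ and $C_0$. In particular, no predictor then has error $o_P(r)$.

### 4.2 Rates

Let $\lambda$ be the smallest eigenvalue of $B'B/p$.

**Theorem 1.** *Under Assumptions 1–3, the predictor of Section 3 satisfies, as $T\to\infty$,*

$$|\widehat Y_{T+1}-\widetilde Y_{T+1}|=O_P\left(\frac1{\sqrt T}+\frac1{\sqrt{1+\Theta(B)+\lambda^2p/M}}\right).$$

For bounded $M$ and $1/\lambda$ this is the rate of Hörmann and Jammoul. The term $\Theta(B)$ remains when nothing is known about the dependence of the noise. The next result shows that Theorem 1 with $M=p$ cannot be improved on a $T^{-1/2}$-neighbourhood of any loading matrix.

**Theorem 2.** *Consider the Gaussian model and any $B$ with $\|B\|_F^2\le C_0p$. The following statements hold even if the loadings and $\Sigma$ are known.*

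*(a) For $\Sigma=I_p$, a lower bound is $T^{-1/2}+p^{-1/2}$.*

*(b) There are $\Sigma\in\mathcal N_p$ and loadings $B^\star$ with $\|B^\star-B\|_F^2/p\le2/T$ for which $T^{-1/2}+(1+\Theta(B))^{-1/2}$ is a lower bound.*

Our main result gives the exact order for every amplitude spectrum.

**Theorem 3.** *Let $a=(a_k)_{k\in\mathbb K}$ satisfy $a_k=a_{-k}\ge0$ and $\|a\|_2\le1$; it may depend on $T$. Let the columns of $B$ be i.i.d. $N(0,\mathcal T(a^2))$, independent of all other variables. Put*

$$r_T=\frac1{\sqrt T}+\frac1{\sqrt{1+\Theta^\circ(a)+p/M}}.$$

*(a) In the Gaussian model there is a $\Sigma\in\mathcal N_M$, depending only on $a$, $T$ and $M$, for which $r_T$ is a lower bound. This holds even if $a$ and $\Sigma$ are known.*

*(b) Let Assumptions 1–3 hold, apart from the bound on $\|B\|_F$. If $M=p$ or $1/\lambda=O_P(1)$, then the predictor of Section 3 has error $O_P(r_T)$.*

We now return to fixed curves. Let $V$ be the real span of $g_1,\ldots,g_L$. Let $\mathbb A$ be the set of functions on $[0,1]$ of the form $\sum_{k\in\mathbb Z}c_ke^{\mathrm i\pi ks}$ with $\sum|c_k|<\infty$.

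**Theorem 4.** *Let the continuous functions $g_\ell$ and the slope $\beta\in L^2[0,1]$ be fixed, let $s_j=j/p$, and let $p\to\infty$ as $T\to\infty$.*

*(a) Suppose that $\int\beta g=0$ for all $g\in V\cap\mathbb A$. Under Assumptions 1–3, $\widehat Y_{T+1}-\widetilde Y_{T+1}\to0$ in probability for every sequence $\Sigma\in\mathcal N_p$.*

*(b) Otherwise, consider the Gaussian model with this fixed slope. For every $1\le M\le p$ there is a stationary noise with $\gamma(0)\le1$ and $\sum_h|\gamma(h)|\le M$ such that every predictor, even one that knows all parameters, satisfies*

$$P\big(|\widehat Y-\widetilde Y_{T+1}|\le\eta\sqrt{M/p}\big)\le C\eta,\qquad\eta>0.$$

*Here $C$ depends only on $\beta$ and the $g_\ell$.*

Taking $M=p$ shows that the condition in (a) is necessary and sufficient for uniform consistency in the Gaussian model. By Bernstein's theorem, $\mathbb A$ contains every function that is Hölder continuous of order above $1/2$ (Katznelson, 2004, Section I.6). For such eigenfunctions, (b) applies whenever $b\ne0$, and the dependence $\sqrt{M/p}$ in Theorem 1 is exact. A comparable dependence on a weak dependence constant is found by Liu (2026) for quantile factor models.

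## 5 Illustration: power-law spectra

Let $g_1,\ldots,g_L$ be independent paths of a centred stationary Gaussian process with variance one and covariance proportional to

$$\sum_{k\in\mathbb Z}(1+|k|)^{-1-2\alpha}e^{\mathrm i\pi k(s-s')},\qquad\alpha>0.$$

For $\alpha<1$ the paths are Hölder continuous of every order below $\alpha$. They are almost surely linearly independent, so every $b$ arises from a slope $\beta\in V$.

**Corollary 5.** *For these loadings, with $s_j=j/p$ and $p\to\infty$, the optimal error over $\mathcal N_p$, in the sense of Theorem 3, has the following order $\rho_T$.*

| Exponent | Order $\rho_T$ |
|---|---|
| $0<\alpha\le1/4$ | $T^{-1/2}+p^{-(1/2-\alpha)}$ |
| $1/4<\alpha<1/2$ | $T^{-(1-2\alpha)/(4\alpha)}+p^{-(1/2-\alpha)}$ |
| $\alpha=1/2$ | $1/\log\min(T,p)$ |
| $\alpha>1/2$ | $1$ |

*Over $\mathcal N_M$ the order is $\min\{\rho_T,\ T^{-1/2}+\sqrt{M/p}\}$. If instead the entries of $B$ are i.i.d. $N(0,1)$, the order over $\mathcal N_p$ is $T^{-1/2}+p^{-1/2}$.*

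Thus, for independent loadings, the rate of Hörmann and Jammoul can be attained under every stationary Gaussian noise of bounded variance. For $\alpha\le1/4$ a sufficiently fine grid still gives the parametric rate. For $\alpha>1/4$ no grid does.

**Remark 3.** The term $T^{-(1-2\alpha)/(4\alpha)}$ is caused by the unknown loadings. To see this, put $\|\varphi\|_A=\min\{\|c\|_1:\Phi c=\varphi\}$. If $B$ and $b$ are known, the Hahn–Banach theorem gives a vector $w$ with

$$B'w=b,\qquad\|\Phi^*w\|_\infty\le\|b\|\big/\min_{\|x\|=1}\|Bx\|_A .$$

By Lemma 2, the predictor $w'Z_{T+1}$ has mean squared error at most $2\|\Phi^*w\|_\infty^2$ for all $\Sigma\in\mathcal N_p$. For $\alpha<1/2$, Lemma 7 and the proof of Corollary 5, with $T$ replaced by $p$, show that the error is $O_P(p^{-(1/2-\alpha)})$. By contrast, the $T$-dependent term above is obtained in the proof of Theorem 3(a) with $b$ and $\Sigma$ known.

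## 6 Conclusion

With a fixed number of factors, the summability condition of Hörmann and Jammoul is indispensable for smooth curves and can be removed for sufficiently rough ones. The boundary is absolute convergence of the Fourier series, and beyond it the rate is governed by $\Theta$.

Our results concern orders of magnitude, and we have not studied constants or numerical performance. The lower bound in Theorem 3 is taken over $\mathcal N_M$, which is larger than the class defined by $\sum|\gamma(h)|\le M$. A growing number of factors and non-Gaussian noise remain open.

## Appendix A: Auxiliary results

Lemmas 1, 3 and 4 use Assumptions 1–3. For a random $r\geq 0$, the statement $\xi=O_P(r)$ means that for each $\eta>0$ there is a $K$ with $\limsup_T P(|\xi|>Kr)\le\eta$.

### A.1 Reducing the prediction error to a linear risk

Put $R(w)=\|B'w-b\|^2+w'\Sigma w$, and let $R_m$ be the minimum of $R$ over the column space of $W_m$. The first lemma is a model selection argument of a standard type (compare Baraud, 2000).

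**Lemma 1.** *We have $|\widehat Y_{T+1}-\widetilde Y_{T+1}|^2=O_P\big(\min_m\{R_m+(1+m^2)/T\}\big)$.*

*Proof.* Let $F$ have rows $f_t'$, $t\in\mathcal I_3$, and put $h(w)=(w'Z_t-b'f_t)_{t\in\mathcal I_3}$. Condition on $(f_t)$ and on the first two blocks. For $w$ in the column space of $W_m$ we can write

$$h(w)=F(B'w-b)+N_my,\qquad\|y\|^2=w'\Sigma w,$$

where $N_m$ is an $n\times\bar L$ standard Gaussian matrix not depending on $w$.

By ergodicity, $F'F/n\to I_L$ in probability. When $\|F\|^2\le 2n$, the entries of $N_m'N_m/n-I$ and $F'N_m/n$ are centred with variance $O(1/n)$. There are only $J+1=o(n)$ values of $m$. Hence Chebyshev's inequality shows that, with probability tending to one,

$$nR(w)/2\le\|h(w)\|^2\le2nR(w)\quad\text{for all }m\text{ and all such }w.\tag{3}$$

For each $m$, the vectors $h(w)$ lie in a space of dimension at most $\bar L+1$ that is independent of $\varepsilon=(\varepsilon_t)_{t\in\mathcal I_3}$. Let $\xi_m$ be the squared length of the projection of $\varepsilon$ onto this space. Then $E\xi_m\le(\bar L+1)\sigma_\varepsilon^2$, so $\sum_m(1+m)^{-3/2}\xi_m=O_P(1)$. Consequently

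$$\Xi:=\max_m(2\xi_m-m^2)=O_P(1).$$

Put $\hat w=W_{\hat m}\hat b_{\hat m}$. Steps 4 and 5 give

$$\|h(\hat w)-\varepsilon\|^2+\hat m^2\le\|h(w)-\varepsilon\|^2+m^2 .$$

Using $2|\varepsilon'h(w)|\le\|h(w)\|^2/2+2\xi_m$, and the same for $\hat w$, we obtain

$$\tfrac12\|h(\hat w)\|^2\le\tfrac32\|h(w)\|^2+2m^2+2\Xi .$$

Together with (3), this bounds $R(\hat w)$ by the asserted order. Finally,

$$\widehat Y_{T+1}-\widetilde Y_{T+1}=(B'\hat w-b)'f_{T+1}+\hat w'U_{T+1}.$$

This is $O_P(R(\hat w)^{1/2})$, because $\|f_{T+1}\|=O_P(1)$ and $U_{T+1}$ is independent of $\hat w$. ∎

### A.2 Technical lemmas for the upper bounds

**Lemma 2.** *Let $\Sigma=(\gamma(i-j))$ be positive semidefinite and put $v_k=e_k^*\Sigma e_k/(2p^2)$. Then $\mathcal T(v)$ has entries $(1-|i-j|/p)\gamma(i-j)$. In particular $\sum_kv_k=\gamma(0)$. Moreover, $\Sigma\preceq2\mathcal T(v)$.*

*Proof.* The entries follow by Fourier inversion from

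$$e_k^*\Sigma e_k=\sum_{|h|<p}(p-|h|)\gamma(h)e^{-\mathrm i\pi kh/p}.$$

For the inequality, choose $r$ uniformly from $\{1,\ldots,p\}$. Write $w=w_1+w_2$, where $w_1$ keeps the first $r$ coordinates of $w$. Then $w'\Sigma w\le2(w_1'\Sigma w_1+w_2'\Sigma w_2)$. The indices $i$ and $j$ fall in the same part with probability $1-|i-j|/p$, so the right side has expectation $2w'\mathcal T(v)w$. ∎

**Lemma 3.** *Let $m=m(T)\ge1$ be deterministic. Write $S=S_m$, $\vartheta=\vartheta_m$, $\Omega=S^{-1/2}\Sigma S^{-1/2}$ and $\hat V=\sum_k\hat v_k$. Then*

$$\|\Omega\|=O_P(1),\qquad\|\Omega\|_F^2=O_P(T\vartheta),\qquad 2\le\hat V=O_P(1).$$

*Furthermore, for all $\varphi\in\mathbb R^p$,*

$$\varphi'S^{-1}\varphi\ge\hat V^{-1}\min\big\{\|c\|_1^2+\sqrt{T\vartheta}\,\|d\|_{4/3}^2:\ \Phi(c+d)=\varphi\big\}.\tag{4}$$

*Proof.* We have $\hat V=2+(pn)^{-1}\sum_{t\in\mathcal I_1}\|Z_t\|^2$, whose expectation is at most $3+C_0$. Put $\tau=1/(T\vartheta)\ge T^{-2}$ and $u=\hat v+\sqrt{\tau\hat v}$, so that $S=\mathcal T(u)$. Let $v$ be as in Lemma 2.

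Given $(f_t)$, either the real or the imaginary part of $e_k^*Z_t$ is normal with variance at least $p^2v_k$. Thus $\hat v_k$ is stochastically larger than $v_k\chi_n^2/(2n)$. For $n\ge3$ it follows that

$$E(v_k/\hat v_k)\le6,\qquad P(\hat v_k<yv_k)\le(2ey)^{n/2}\quad(y>0).$$

If $v_k>4eu_k$, then $\hat v_k/v_k<(4e)^{-1}\min(1,T^2v_k)$. This event has probability at most $2^{-n/2}T^2v_k$. Since $\sum v_k\le1$, we have $v\le4eu$ with probability tending to one, whatever the size of $p$. On this event Lemma 2 gives $\|\Omega\|\le8e$.

The matrix $D=S^{-1/2}\Phi\,\mathrm{diag}(u)^{1/2}$ satisfies $DD^*=I$, and $0\preceq\Omega\preceq2D\,\mathrm{diag}(v/u)D^*$. Hence

$$\|\Omega\|_F^2\le4\sum_kv_k^2/u_k^2\le4\tau^{-1}\sum_kv_k^2/\hat v_k .$$

The expectation of the right side is at most $24T\vartheta$.

For (4), let $z$ attain the minimum in (2) for the weights $u$. Put $c=z\hat v/u$ and $d=z\sqrt{\tau\hat v}/u$. Then $c+d=z$ and

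$$\varphi'S^{-1}\varphi=\sum_k|c_k|^2/\hat v_k+\tau^{-1/2}\sum_k|d_k|^2/\hat v_k^{1/2}.$$

By Hölder's inequality, the two sums are at least $\|c\|_1^2/\hat V$ and $\|d\|_{4/3}^2/\hat V^{1/2}$, respectively. ∎

The next lemma needs no eigenvalue gap. Its two error terms are familiar from the singular subspace bounds of Cai and Zhang (2018).

**Lemma 4.** *Let $S\succ0$ depend only on the first block, and let $W$ be computed from $S$ as in Step 3. Suppose that $\Omega=S^{-1/2}\Sigma S^{-1/2}$ satisfies $\|\Omega\|=O_P(1)$ and $\|\Omega\|_F^2=O_P(T\vartheta)$ for a deterministic $\vartheta\ge1$. Then, with $G=B'S^{-1}B$,*

$$\min_{w\in\mathrm{col}(W)}R(w)=O_P\Big(b'\big\{I+G^2(G+\vartheta I)^{-1}\big\}^{-1}b\Big).$$

*Proof.* Condition on the first block and on $(f_t)$. After multiplying the data by $S^{-1/2}$ and $w$ by $S^{1/2}$, we may assume that $S=I$, $\Sigma=\Omega$ and $G=B'B$. The second block is then $Z=BF'+U$, where $U=\Omega^{1/2}N$ and $N$ is a $p\times n$ standard Gaussian matrix. Let $\Pi$ project onto the column space of $B$. Put $U_\perp=(I-\Pi)U$ and $\rho=\mathrm{tr}((I-\Pi)\Omega)$.

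*Step 1: Gaussian bounds.* For a fixed symmetric $D$, the Hanson–Wright inequality and a $1/4$-net of the unit sphere (Vershynin, 2018, Theorem 6.2.1 and Section 4.4) give

$$E\|N'DN-\mathrm{tr}(D)I_n\|\le C(\sqrt n\|D\|_F+n\|D\|).$$

Applied to $D'D$, this gives $E\|DN\|^2\le C(\|D\|_F^2+n\|D\|^2)$ for arbitrary $D$. We use the first bound for $D=\Omega^{1/2}(I-\Pi)\Omega^{1/2}$, which satisfies $0\preceq D\preceq\Omega$. We use the second for the same $D$ and for $\Pi\Omega^{1/2}$.

Thus for each $\eta>0$ there is a $K\ge1$ such that the following hold for large $T$ with probability at least $1-\eta$:

$$F'F\succeq\tfrac n2I,\qquad\|\Omega\|\le K,\qquad\|\Pi U\|^2\le Kn,\qquad\|\Omega^{1/2}U_\perp\|^2\le Kn\vartheta,$$

$$\|U_\perp'U_\perp-\rho I\|\le\delta:=Kn\sqrt\vartheta .$$

We work on this event.

*Step 2: the leading components.* Put $A=\Pi Z=BF'+\Pi U$, and let $P$ project onto the $\bar L$ leading eigenvectors of $Z'Z$. The matrix $Z'Z-\rho I$ differs from $A'A$, which has rank at most $L$, by at most $\delta$ in norm. By Weyl's inequality, all its eigenvalues beyond the $L$ largest lie in $[-\delta,\delta]$. Hence $\|A(I-P)\|^2\le2\delta$. For $\hat A=AP$ we obtain $\|\hat A-BF'\|\le3\sqrt\delta$, and therefore

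$$\hat A\hat A'\succeq\tfrac n4BB'-9\delta I.\tag{5}$$

*Step 3: the risk.* For $y\in\mathbb R^n$, the vector $w=ZPy=\hat Ay+U_\perp Py$ lies in the column space of $W$, and $B'w=B'\hat Ay$. With $\mu=18Kn\vartheta$ we get

$$R(w)\le2K\big\{\|B'\hat Ay-b\|^2+y'(\hat A'\hat A+\mu I)y\big\}.$$

The minimum of the bracket over $y$ equals $b'(I+H)^{-1}b$, where

$$H=B'\{I-\mu(\hat A\hat A'+\mu I)^{-1}\}B\succeq0 .$$

Put $K'=36K$. Since $\mu>9\delta$ and inversion reverses the semidefinite order, (5) gives $H\succeq\psi(G)$, where

$$\psi(z)=\frac{z(z-K'\sqrt\vartheta)}{z+2K'\vartheta-K'\sqrt\vartheta}\ \ge\ \frac{z^2}{4K'(z+\vartheta)}-\frac{K'}2,\qquad z\ge0.$$

For the last inequality, note that the numerator is at least $(z^2-K'^2\vartheta)/2$ and that the denominator lies between $K'\vartheta$ and $2K'(z+\vartheta)$. It follows that

$$I+G^2(G+\vartheta I)^{-1}\preceq(1+4K'+2K'^2)(I+H),$$

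which proves the lemma. ∎

### A.3 Technical lemmas for the lower bounds and for random loadings

We begin with a version in probability of the van Trees inequality (Gill and Levit, 1995).

**Lemma 5.** *Let a real variable $\theta$ and data $D$ have a joint density $\pi$ that is continuously differentiable in $\theta$ and vanishes as $|\theta|\to\infty$. Put $\mathcal J=E(\partial_\theta\log\pi)^2$. Then every estimator satisfies $P(|\hat\theta-\theta|\le r)\le r\sqrt{\mathcal J}$.*

*Proof.* We have $2\sup_\theta\pi(\theta,D)\le\int|\partial_\theta\pi(\theta,D)|\,d\theta$. Integrating over $D$ bounds the probability by $rE|\partial_\theta\log\pi|$. ∎

In our applications, $\mathcal J$ is the Fisher information of the prior plus the expected Fisher information of the data.

**Lemma 6.** *In the Gaussian model the following hold.*

*(i) $T^{-1/2}$ is a lower bound for all known $B$ and $\Sigma$ and every direction $x$.*

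*(ii) If $B$, $b$ and $\Sigma\succ0$ are known, $\|x\|=1$ and $b'x\neq0$, then*

$$P\big(|\widehat Y-\widetilde Y_{T+1}|\le r|b'x|\big)\le r\big(1+x'B'\Sigma^{-1}Bx\big)^{1/2}.$$

*(iii) If $\varphi=\Phi c$ is real and $1\le M\le p$, there is an autocovariance function with $\gamma(0)\le1$ and $\sum_h|\gamma(h)|\le M$ whose matrix $\Sigma$ is invertible and satisfies $\varphi'\Sigma^{-1}\varphi\le4\|c\|_1^2p/M$.*

*Proof.* (i) Reveal all $f_t$ and $U_t$. For the parameter $\theta$ in $b=\theta x$ we have $\mathcal J=4\pi^2+T/\sigma_\varepsilon^2$. The prediction error is $|x'f_{T+1}|$ times the error of an estimator of $\theta$. By Lemma 5, it is at most $\eta T^{-1/2}$ with probability at most

$$P(|x'f_{T+1}|\le\sqrt\eta)+\sqrt{\eta\mathcal J/T}\le C\sqrt\eta .$$

(ii) The training data are independent of $(f_{T+1},U_{T+1})$. Reveal the component of $f_{T+1}$ orthogonal to $x$. It remains to estimate $y=x'f_{T+1}\sim N(0,1)$ from $Bxy+U_{T+1}$, and Lemma 5 applies.

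(iii) We may assume that $c$ is Hermitian and nonzero. Put $v_k=|c_k|/(2\|c\|_1)+1/(4p)$ and $\gamma_0(h)=\sum_kv_ke^{\mathrm i\pi kh/p}$. Then $\gamma_0(0)=1$, and (2) gives $\varphi'\mathcal T(v)^{-1}\varphi\le2\|c\|_1^2$. The function

$$\gamma(h)=\frac Mp\Big(1-\frac{|h|}p\Big)_+\gamma_0(h)$$

is a product of autocovariance functions and satisfies $\sum|\gamma(h)|\le M$. By Lemma 2, its matrix dominates $M\mathcal T(v)/(2p)$. ∎

**Lemma 7.** *Let $B$ be as in Theorem 3 and suppose that $\vartheta=\Theta^\circ(a)>0$. Then $P(\Theta(B)<72^{-4}\vartheta)\le C_L/\vartheta$, where $C_L$ depends only on $L$.*

*Proof.* Put $\omega=(T\vartheta)^{1/4}$ and define the norms

$$\nu^\circ(z)=\min_{c+d=z}\big(\|c\|_1+\omega\|d\|_{4/3}\big),\qquad\nu(\varphi)=\min_{\Phi z=\varphi}\nu^\circ(z).$$

Every splitting of $a$ has $\|c\|_1^2\ge\vartheta/2$ or $T\|d\|_{4/3}^4\ge\vartheta/2$. Thus $\nu^\circ(a)\ge\sqrt{\vartheta/2}$. By duality there is a sequence $y\ge0$ with $\|y\|_\infty\le1$, $\|y\|_4\le\omega$ and $\sum y_ka_k=\nu^\circ(a)$.

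A column of $B$ has the law of $\varphi=\Phi(a\xi)$. Here $\xi_{-k}=\bar\xi_k$, and $\xi_0,\ldots,\xi_p$ are independent standard normal variables, real for $k=0,p$ and complex otherwise. Let $q=\lceil p/2\rceil$ and $h_j=(1-|j-q|/q)_+$ for $1\le j\le p$, and put

$$w=(2p)^{-1}\mathrm{diag}(h)\,\Phi\big(y\,\xi/|\xi|\big).$$

The sequence $\Phi^*w$ is the cyclic convolution of $y\xi/|\xi|$ with a modulated Fejér kernel of $\ell^1$ norm one. So $\|\Phi^*w\|_\infty\le1$ and $\|\Phi^*w\|_4\le\omega$, and Hölder's inequality gives $|w^*\varphi|\le\nu(\varphi)$.

We have $E(\bar\xi_k\xi_l/|\xi_k|)=0$ for $k\ne l$, and $\sum_jh_j=q$. Consequently

$$\bar\nu:=E\nu(\varphi)\ge\frac q{2p}\sum_ky_ka_kE|\xi_k|\ge\frac{\nu^\circ(a)}6\ge\frac{\sqrt\vartheta}9 .$$

Since $\nu(\Phi(a\xi))\le\|a\xi\|_1\le\|\xi\|_2$, the variable $\nu(\varphi)$ is a 1-Lipschitz function of $2p$ independent real standard normals. By the Gaussian Poincaré inequality its variance is at most one.

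For each unit vector $x$, the vector $Bx$ has the law of $\varphi$. By Chebyshev's inequality, with probability at least $1-C_L/\vartheta$, every column of $B$ has $\nu$-norm at most $2\bar\nu$, and $\nu(Bx)\ge\bar\nu/2$ on a fixed $(8\sqrt L)^{-1}$-net of the unit sphere. On this event

$$\nu(Bx)\ge\bar\nu/4\ge\sqrt\vartheta/36\quad\text{for all unit vectors }x.$$

Every representation $Bx=\Phi(c+d)$ then has $\|c\|_1\ge\sqrt\vartheta/72$ or $\omega\|d\|_{4/3}\ge\sqrt\vartheta/72$, and the claim follows. ∎

## Appendix B: Proofs of the main results

**Proof of Theorem 1.** By Lemma 1 it suffices to examine two candidates.

First, let $m\ge1$ be the smallest index with $\vartheta_m\le\max(1,\Theta(B))$, and write $\vartheta=\vartheta_m$. Then

$$\vartheta\ge\tfrac12\min\{T,\max(1,\Theta(B))\},\qquad(1+m^2)/T\le C2^m/T\le2C/\vartheta .$$

If $\Theta(B)<1$, we use $R_m\le\|b\|^2$. Otherwise, for a unit vector $x$, every representation $Bx=\Phi(c+d)$ has $\|c\|_1^2\ge\vartheta/2$ or $T\|d\|_{4/3}^4\ge\vartheta/2$. By (4), $G\succeq\vartheta(2\hat V)^{-1}I$. Lemmas 3 and 4 now give $R_m=O_P(1/\vartheta)$. Thus the squared error is $O_P(T^{-1}+(1+\Theta(B))^{-1})$.

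Second, let $m=0$ and $\lambda>0$. The column space of $W_0$ does not change if we take $S=MI$. Then

$$\|\Omega\|\le1,\qquad\|\Omega\|_F^2\le\mathrm{tr}\,\Omega\le p/M,\qquad G\succeq(\lambda p/M)I .$$

Lemma 4 with $\vartheta=1+p/(MT)$ yields

$$R_0=O_P\Big(\frac M{\lambda p}+\frac{\vartheta M^2}{\lambda^2p^2}\Big)=O_P\Big(\frac M{\lambda^2p}\Big),$$

because $\lambda\le C_0$ and $M\le p$. Taking the smaller of the two bounds completes the proof. ∎

**Proof of Theorem 2.** The sum of two lower bounds for the same model is again a lower bound, so the term $T^{-1/2}$ is covered by Lemma 6(i). Part (a) follows from Lemma 6(ii), applied conditionally on $\theta$, since $\|Bx\|^2\le C_0p$.

For (b), choose a unit vector $x$ and Hermitian sequences $c,d$ that attain $\Theta(B)$. Put $\vartheta=1+\Theta(B)$ and $\kappa=1/(T\sqrt\vartheta)$. Write $d=d^\sharp+d^\flat$, where $d^\sharp$ keeps the entries of modulus above $\kappa$. Since $\sum|d_k|^{4/3}\le(\vartheta/T)^{1/3}$,

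$$\|d^\sharp\|_1\le\kappa^{-1/3}(\vartheta/T)^{1/3}=\sqrt\vartheta,\qquad\|d^\flat\|_2^2\le\kappa^{2/3}(\vartheta/T)^{1/3}=1/T .$$

Put $B^\star=B-(\Phi d^\flat)x'$. Then $\|B^\star-B\|_F^2\le2p/T$. Moreover, $B^\star x=\Phi(c+d^\sharp)$ with $\|c+d^\sharp\|_1\le2\sqrt\vartheta$. Now apply Lemma 6(iii) with $M=p$, followed by Lemma 6(ii). ∎

**Proof of Theorem 3.** We have $E\|B\|_F^2\le Lp$, and Lemma 7 gives $(1+\Theta^\circ(a))/(1+\Theta(B))=O_P(1)$. Part (b) therefore follows from Theorem 1, applied conditionally on $B$. We turn to (a).

*The noise.* Let $a=c+d$ attain $\Theta^\circ(a)$. Projecting $c_k$ onto $[0,a_k]$ and symmetrizing, we may assume that $c$ and $d$ are nonnegative and symmetric. With the convention $0/0=0$, put

$$u_k=\frac{c_k}{4\|c\|_1}+\frac{d_k^{4/3}}{4\|d\|_{4/3}^{4/3}}+\frac1{4p},\qquad v_k=\min\Big(u_k,\frac M{2p}\Big).$$

Then $\Sigma=\mathcal T(v)$ belongs to $\mathcal N_M$.

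Put $q_k=a_k^2/v_k$. The indices with $v_k=M/(2p)$ contribute at most $2p/M$ to $\sum q_k$. For any other index, either $c_k\ge a_k/2$, in which case $q_k\le16c_k\|c\|_1$, or $d_k\ge a_k/2$, in which case $q_k^2\le256\,d_k^{4/3}\|d\|_{4/3}^{8/3}$. Hence

$$\sum_k\min(q_k,Tq_k^2)\le256\,\Theta^\circ(a)+2p/M.\tag{6}$$

*Reduction to a sequence model.* Let $x$ be the first coordinate vector. Lemma 6(i) gives the term $T^{-1/2}$. For the other term, reveal $\theta$, the scores $f_1,\ldots,f_T$, the last $L-1$ coordinates of $f_{T+1}$ and the last $L-1$ columns of $B$. The responses are then uninformative, and we may assume that $L=1$.

Expand the loading and the noise in the real vectors $e_0$, $e_p$, $\sqrt2\,\mathrm{Re}\,e_k$ and $\sqrt2\,\mathrm{Im}\,e_k$ for $0<k<p$, indexing the last by $-k$. This realizes $Z_t$ as a linear function of

$$z_{tk}=a_k\xi_kf_t+\sqrt{v_k}\,\zeta_{tk},\qquad k\in\mathbb K,$$

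with independent real standard normal variables $\xi_k,\zeta_{tk}$. We reveal all $z_{tk}$ as well.

*The information.* Put $\Gamma=\sum_{t\le T}f_t^2$. Given the training data, the variables $a_k\xi_k$ are independent $N(\mu_k,\sigma_k^2)$, where

$$\sigma_k^2=\frac{a_k^2}{1+\Gamma q_k},\qquad E(\mu_k^2\mid f_1,\ldots,f_T)=a_k^2-\sigma_k^2\le a_k^2\min(1,\Gamma q_k).$$

Given also $f_{T+1}=y$, the $z_{T+1,k}$ are independent $N(y\mu_k,\,v_k+y^2\sigma_k^2)$. Their Fisher information about $y$ is

$$\sum_k\left\{\frac{\mu_k^2}{v_k+y^2\sigma_k^2}+\frac{2y^2\sigma_k^4}{(v_k+y^2\sigma_k^2)^2}\right\}\le\sum_k\Big\{\frac{\mu_k^2}{v_k}+\min(q_k,2y^2q_k^2)\Big\}.$$

Since $E\Gamma=T$ and $Ey^2=1$, the expectation is at most $3\sum_k\min(q_k,Tq_k^2)$. By (6),

$$\mathcal J\le1+768\,\Theta^\circ(a)+6p/M .$$

As $\widetilde Y_{T+1}=\theta f_{T+1}$ with $\theta\ge1$, Lemma 5 completes the proof. ∎

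**Proof of Theorem 4.** For (b), choose a unit vector $x$ such that $g=\sum x_\ell g_\ell\in\mathbb A$ and $b'x=\int\beta g\ne0$. Adding up the Fourier coefficients of $g$ modulo $2p$ gives $Bx=\Phi c$ with $\|c\|_1$ bounded in $p$. Lemma 6(iii) and (ii) give the claim.

For (a), we use the candidate $m=J$, for which $\vartheta_J=1$ and $J^2/T\to0$. Let $\chi_T(x)$ be the minimum in (4) for $\varphi=Bx$ and $\vartheta=1$. We have $1+z^2/(1+z)\ge\frac34(1+z)$ for $z\ge0$, and

$$b'(I+G)^{-1}b=\max_{\|x\|=1}\frac{(b'x)^2}{1+x'Gx}.$$

By Lemmas 1, 3 and 4, it therefore suffices to show that

$$\max_{\|x\|=1}\frac{(b'x)^2}{1+\chi_T(x)}\to0 .$$

Suppose this fails. Then, along a subsequence, there are unit vectors $x_T\to x$ with $b'x\ne0$, and representations $Bx_T=\Phi(c^{(T)}+d^{(T)})$ with $\|c^{(T)}\|_1\le C$ and $\|d^{(T)}\|_2\le\|d^{(T)}\|_{4/3}\to0$. Passing to a further subsequence, $c^{(T)}_k\to c_k$ for each $k\in\mathbb Z$, and $\sum|c_k|\le C$.

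Let $\psi$ be continuously differentiable with compact support in $(0,1)$, and put

$$\psi_{p,k}=p^{-1}\sum_j\psi(s_j)e^{\mathrm i\pi ks_j}.$$

These numbers converge to $\int\psi(s)e^{\mathrm i\pi ks}ds$. Summation by parts gives $|\psi_{p,k}|\le C_\psi/(1+|k|)$ for $k\in\mathbb K$. We may thus pass to the limit in

$$p^{-1}\sum_j\psi(s_j)(Bx_T)_j=\sum_{k\in\mathbb K}\big(c_k^{(T)}+d_k^{(T)}\big)\psi_{p,k}.$$

With $g=\sum x_\ell g_\ell$, this gives $\int\psi g=\int\psi(s)\sum_kc_ke^{\mathrm i\pi ks}ds$ for all such $\psi$. By continuity, $g\in V\cap\mathbb A$. Hence $b'x=\int\beta g=0$, a contradiction. ∎

**Proof of Corollary 5.** The sampled loadings have the law in Theorem 3, where $a_k^2$ is the sum of the spectral weights over the class of $k$ modulo $2p$. Thus $a_k\asymp(1+|k|)^{-1/2-\alpha}$ on $\mathbb K$. The matrix $B'B/p$ converges almost surely to the nonsingular Gram matrix of the $g_\ell$, so $1/\lambda=O_P(1)$. It remains to evaluate $\Theta^\circ(a)$.

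For $1\le K\le p$ let $A_K=\sum_{|k|\le K}a_k$. Every splitting satisfies $A_K\le\|c\|_1+(3K)^{1/4}\|d\|_{4/3}$. Together with the splitting at frequency $K$, this gives

$$\min\big(A_K^2,\ TA_K^4/K\big)\lesssim\Theta^\circ(a)\le A_K^2+T\Big(\sum_{|k|>K}a_k^{4/3}\Big)^3.\tag{7}$$

For $\alpha>1/2$, the sum $A_p$ is bounded, and so is $\Theta^\circ(a)$.

For $\alpha\le1/2$, take $K=\min(p,\lceil T^{1/(2\alpha)}\rceil)$. Then $A_K\asymp K^{1/2-\alpha}$ if $\alpha<1/2$, and $A_K\asymp\log(1+K)$ if $\alpha=1/2$. In both cases the left side of (7) is of order $A_K^2$. There are three cases.

- If $K=p$, the last term in (7) vanishes, so $\Theta^\circ(a)\asymp A_K^2$.
- If $K<p$ and $\alpha>1/4$, the last term is $O(TK^{1-4\alpha})=O(A_K^2)$, so again $\Theta^\circ(a)\asymp A_K^2$.
- If $K<p$ and $\alpha\le1/4$, then $\Theta^\circ(a)\gtrsim T$ and $p^{1-2\alpha}\ge T$. Both $r_T$ and $\rho_T$ are then of order $T^{-1/2}$.

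Substituting into Theorem 3 gives the table and the statement for $\mathcal N_M$. Finally, i.i.d. loadings correspond to $a_k^2=1/(2p)$, for which (7) with $K=p$ gives $\Theta^\circ(a)\asymp p$. ∎
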